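\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\free}{\Id_{\{t\ \mathrm{free}\}}}
\newtheorem{theo}{Theorem}[section]
\newtheorem*{theointro}{Theorem}
\newtheorem*{corointro}{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{cond}{Assumption}
\theoremstyle{remark}
\newtheorem*{rems}{Remarks}

\title[Invariant densities for typical dynamical systems]{Invariant densities for typical dynamical systems with a positive sum of Lyapunov exponents; applications to functional estimation}
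\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider piecewise smooth maps in any dimension, with critical points and contracting directions allowed. For almost every such map, almost every orbit that expands volume, even non-uniformly, is distributed according to an invariant density. This gives the full-dimensional case of the Kaplan--Yorke prediction, in the stronger form of absolute continuity, with no hyperbolicity assumption. The main tool is an exponential inequality for sums over time reversed paths. We apply the result to kernel estimation.
\end{abstract}
\maketitle

An invariant density can be estimated from an orbit only if it exists. Maume-Deschamps \cite{M} assumes that it does, and proves deviation bounds for kernel estimators. Her examples are expanding maps with discontinuities and interval maps with a critical point. She suggests hyperbolic maps as a next step and points to the invariant density as the difficulty. We ask when the orbits of a map that may have discontinuities, critical points and contracting directions, all at once, are described by a density.

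An ergodic measure $\mu$ with a density satisfies $\chi(\mu)\geq0$, where $\chi(\mu)=\int\log|\det DT|\,d\mu$ is the sum of its Lyapunov exponents. Conversely, the Kaplan--Yorke conjecture \cite{FKYY} predicts that a physical measure of a \emph{typical} map has full dimension when $\chi(\mu)>0$. The fat baker's maps of \cite{AY} show that some maps must be excluded.

The known existence results use more than the determinant. Expansion in every direction is assumed in the generic results of Buzzi \cite{Bu} and Cowieson \cite{Cow} on piecewise smooth maps, and, in non-uniform form, by Keller \cite{Ke} and Alves, Bonatti and Viana \cite{ABV}. Contracting directions have been treated for skew products \cite{T2,AGT,BB}, and under an averaged expansion condition on covectors \cite{T4,An}. The closest result we know is due to Tsujii \cite{T3}: a generic, sufficiently smooth, partially hyperbolic endomorphism of a surface has finitely many physical measures, and those with $\chi>0$ are absolutely continuous. We obtain this last conclusion in every dimension and without any invariant cone field. Informally, our results are as follows.

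\begin{theointro}
Let $T$ be any piecewise $C^2$ map in dimension $d$, and let $2\leq r<\infty$. For almost every $C^r$ perturbation of $T$, Lebesgue almost every point whose orbit expands volume (Definition \ref{ve}) lies in the basin of an ergodic measure with a density.
\end{theointro}

\begin{corointro}
For almost every perturbation:
\begin{itemize}
\item an ergodic physical measure with $\chi(\mu)\neq0$ has a density if and only if $\chi(\mu)>0$ (when there are critical points, we ask that $\chi(\mu)$ be the exponent observed on a set of positive volume in the basin);
\item if $\inf|\det DT|>1$, then finitely many densities describe almost all orbits, and their kernel estimators converge at a polynomial rate.
\end{itemize}
\end{corointro}

The perturbation is a sum of independent bumps at all scales. The density at time $n$ is a sum over backward paths. When volume expands, many paths contribute, and most of them cross some small bump exactly once. The sum then concentrates below the value it would take if fresh noise were added at that crossing. So a density that is regular at one scale becomes regular at a much larger scale, and this can be repeated up to a fixed scale.

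Random translations were used to obtain absolute continuity in \cite{PSS,JPS}. There the errors are independent from one step to the next, whereas here one fixed map is iterated. The resulting difficulty, recurrence to the place of the perturbation, is familiar from \cite{KH}. We deal with it by coding repeated blocks, in the spirit of \cite{OW}.

Section 1 contains the hypotheses and the precise statements. The proofs are in Section 2, and Section 3 gives examples.

\tableofcontents

\section{Hypotheses and statement of the results}

\subsection{Dynamical systems}
Let $\Sigma=\R^d/\Z^d$, with the sup distance and Lebesgue measure $m$. Maps of a cube of $\R^d$ are included by placing the cube in $\Sigma$.

\begin{cond}\label{pw}
There are a finite Borel partition $Z_1,\dots,Z_b$ of $\Sigma$ and $C^2$ maps $T_1,\dots,T_b:\Sigma\to\Sigma$ with $T=T_i$ on $Z_i$. For some $0<\gamma\leq1$, the set $\partial=\bigcup_i\partial Z_i$ satisfies $m\{\dist(\cdot,\partial)\leq\delta\}\leq C\delta^\gamma$ for all $\delta>0$.
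\end{cond}

Smooth maps correspond to $b=1$ and $\partial=\emptyset$. Put $J=|\det DT_i|$ on $Z_i$. We make no assumption on the set $\{J=0\}$. For an invariant probability $\mu$, let $\chi(\mu)=\int\log J\,d\mu$. The \emph{basin} of $\mu$ is the set of $x$ such that $\frac1n\sum_{j<n}\delta_{T^jx}\to\mu$ weakly, and $\mu$ is \emph{physical} if its basin has positive Lebesgue measure. An \emph{acip} is an invariant probability that is absolutely continuous with respect to $m$.

\subsection{Typical maps}
Fix an integer $r\geq2$. Let $\DD_k$ be the partition of $\Sigma$ into half-open dyadic cubes of side $2^{-k}$, called cubes of generation $k$. For $U\in\DD_k$, $k\geq2$, let $U^*$ be the union of $U$ and its $3^d-1$ neighbours. Fix a smooth $\varphi:\R^d\to[0,1]$, equal to $1$ near $[0,1]^d$ and compactly supported in $(-1,2)^d$, and let $\varphi_U$ be its copy rescaled to $U$. Put
\[
g_\omega=\sum_{k\geq2}\ \sum_{U\in\DD_k}a_k\,\omega_U\,\varphi_U,\qquad a_k=2^{-(r+1)k},\qquad T_\omega=T+g_\omega,
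\]
where the $\omega_U$ are independent and uniform on $[-\frac12,\frac12]^d$. The law of $g_\omega$ does not depend on $T$. Its support is a compact subset of $C^r(\Sigma,\R^d)$ containing $0$. Thus ``for every $T$ and almost every $\omega$'' is typicality in the sense of prevalence \cite{HSY}, and it implies density under $C^r$ perturbations.

\subsection{Main result}
Let $c,B>0$. The \emph{deficit} of a sequence $J_0,\dots,J_{n-1}\geq0$ is
\[
D=\max_{\mathcal I}\ \sum_{I\in\mathcal I}\Big(c|I|-B-\sum_{j\in I}\log J_j\Big)\in[0,\infty],
\]
where $\mathcal I$ ranges over the families, possibly empty, of disjoint integer intervals in $[0,n)$. It adds up the failures to expand at rate $c$, forgiving an amount $B$ each time. It is superadditive under concatenation. Let $D_{c,B}(x,n)$ be the deficit of $(J(T^jx))_{j<n}$, and put $\overline D_{c,B}(x)=\limsup_nD_{c,B}(x,n)/n$.

\begin{defi}\label{ve}
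A point $x$ is \emph{volume expanding} if $\lim_{B\to\infty}\overline D_{c,B}(x)=0$ for some $c>0$.
\end{defi}

Such an orbit may contract volume during arbitrarily long stretches, and may contract some directions all the time. By Lemma \ref{generic}, almost every point of an ergodic measure with $\chi>0$ is volume expanding.

\begin{theo}\label{main}
Let $T$ satisfy Assumption \ref{pw}. For almost every $\omega$, $m$-almost every volume expanding point of $T_\omega$ belongs to the basin of an ergodic acip of $T_\omega$.
\end{theo}

In the next two statements, $J$, $\chi$ and the basins are those of $T_\omega$.

\begin{coro}\label{KY}
For almost every $\omega$ the following holds. Let $\mu$ be ergodic with $\chi(\mu)\neq0$. Assume that
\begin{equation}\label{obs}
\frac1n\sum_{j<n}\log J(T_\omega^jx)\longrightarrow\chi(\mu)
\end{equation}
on a subset of positive Lebesgue measure of its basin. Then $\mu\ll m$ if and only if $\chi(\mu)>0$. When $\inf J>0$, the assumption holds for every ergodic physical measure.
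\end{coro}

\subsection{Estimation of the density}
Let $K\geq0$ be a compactly supported Lipschitz kernel with integral $1$. For $X_j=T_\omega^jX_0$ and small $h$, put
\[
\widehat f_n(x)=\frac1{nh^d}\sum_{j<n}K\Big(\frac{x-X_j}h\Big).
\]
If $X_0$ lies in the basin of $fm$, then $\lim_{h\to0}\lim_{n\to\infty}\|\widehat f_n-f\|_1=0$. By Theorem \ref{main}, this happens for almost every volume expanding $X_0$. Uniform volume expansion gives rates.

\begin{coro}\label{unif}
For almost every $\omega$ such that $\inf J>1$, the map $T_\omega$ has finitely many ergodic acips, and their basins cover $m$-almost all of $\Sigma$. There are $\alpha,C>0$ such that each of them, $\mu=fm$, satisfies:
\begin{itemize}
\item $\|f(\cdot+v)-f\|_1\leq C|v|^\alpha$ for all $v$;
\item if $X_0$ has law $\mu$, then $\E\|\widehat f_n-f\|_1\leq C(h^\alpha+n^{-1/2}h^{-d-1})$;
\item if $\mu$ is mixing, then $|\mathrm{Cov}_\mu(\psi,\phi\circ T_\omega^n)|\leq Ce^{-\alpha n}\|\psi\|_\Lip\|\phi\|_\infty$.
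\end{itemize}
\end{coro}

\begin{rems}
The proof needs $r$ to be finite. It says nothing about the case $\chi=0$, or about the dimension of $\mu$ when $\chi<0$. We do not claim the mixing against $L^1$ observables that is assumed in \cite{M}.
\end{rems}

\section{Proofs}
From now on $T$, $T_i$ and $J$ refer to the perturbed map. The constants $\Lambda$, $K_0$, $K_1$, $K_2$, $C_1$ depend only on the unperturbed map, on $r$ and on $\varphi$. The letter $C$ denotes constants that may change from line to line.

\subsection{Time reversed paths}
A \emph{path} of length $n$ consists of a word $i_0\dots i_{n-1}$ and points $x_0,\dots,x_n$ with $x_{j+1}=T_{i_j}x_j$. It is an \emph{$\eta$-path} if $\dist(x_j,Z_{i_j})\leq\eta$ for all $j<n$, and an \emph{orbit} if $x_j\in Z_{i_j}$ for all $j<n$. Put $J_j=|\det DT_{i_j}(x_j)|$ and $\Jac=J_0\cdots J_{n-1}$.

The \emph{record} of the path is $(x_j,i_j,J_j)_{j<n}$. A \emph{weight} is a Borel function $w$ of the record, with values in $[0,1]$, which does not depend on $\omega$ and vanishes when $\Jac=0$. Define
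\[
Sw(x)=\sum_{\text{paths with }x_n=x,\ \Jac\neq0}\frac w{\Jac}.
\]
By the area formula,
\begin{equation}\label{area}
\int\psi\,Sw\,dm=\sum_{\text{words}}\int w\,\psi(x_n)\,dx_0 .
\end{equation}
The transfer operator $\LL\psi(x)=\sum_{Ty=x,\,J(y)\neq0}\psi(y)/J(y)$ is a positive contraction of $L^1(m)$.

The composition along a word of length $n$ has first and second derivatives bounded by $C^n$, uniformly in $\omega$. By the inverse function theorem, we can fix $\Lambda\geq2$ such that all branches are $\Lambda$-Lipschitz and the following holds.

\smallskip\noindent
{\bf(I)} \emph{Suppose that a path of length $n\geq1$ has $\Jac\geq\delta$, where $\delta\leq1$. On the ball of radius $\delta\Lambda^{-n}$ about $x_0$, the composition along its word is injective, has Jacobian at least $\delta/2$, and multiplies distances by at least $\delta\Lambda^{-n}$. The image contains the ball of radius $\delta^2\Lambda^{-2n}$ about $x_n$.}

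\subsection{Main ingredient: an exponential inequality}
Fix a generation $k\geq2$ and a time $t<n$. Given a path, let $U\in\DD_k$ be the cube containing $x_t$. The time $t$ is \emph{free} if $x_j\notin U^*$ for all $j<n$ with $j\neq t$.

A \emph{kicked path} is defined like a path, except that
\[
x_{t+1}=T_{i_t}x_t+a_k(\xi-\omega_U),
\]
where $\xi$ is a new uniform variable on $[-\frac12,\frac12]^d$. Let $H_t(x)$ be the mean over $\xi$ of the sum defining $Sw(x)$, taken over kicked paths. It satisfies \eqref{area} with kicked paths and a mean over $\xi$ on the right. Put
\[
M_t(x)=\max_{U\in\DD_k}S(w\Id_{\{x_t\in U\}})(x).
\]

\begin{prop}\label{expo}
Let $w$ be a weight of length $n\leq N$. For all $x\in\Sigma$, $\tau,u>0$ and $0<s\leq e^{-2d}$,
\[
\P\Big(M_t(x)\leq\tau,\ \ S(w\free)(x)>(1+4\cdot3^ds)H_t(x)+\frac{2\tau Nu}{s^2}\Big)\leq e^{-u}.
\]
\end{prop}

\begin{proof}
Let $A_U$ and $H_U$ be the parts of $S(w\free)(x)$ and $H_t(x)$ that come from $x_t\in U$. The variables $A_U$ are dependent, and we decouple them by a random selection. Let $\UU\subset\DD_k$ contain each cube with probability $s/N$, independently of the other cubes and of $\omega$. For $U\in\UU$, let $A'_U$ be the part of $A_U$ coming from paths with $x_j\notin V^*$ for all $j<n$ and all $V\in\UU\setminus\{U\}$. Put $Y_U=\min(A'_U,\tau)$.

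Condition on $\UU$ and on all the coefficients other than $(\omega_V)_{V\in\UU}$. Then $Y_U$ is a function of $\omega_U$ alone, so the $Y_U$ are independent. Replace $\omega_U$ by $\xi$. A path counted by $A'_U$ for the new coefficients is a kicked path for $\omega$ with the same record, because $\varphi_U=1$ near $x_t$ and $\varphi_U=0$ near the other $x_j$, $j<n$. Hence the conditional mean $\overline Y_U$ of $Y_U$ satisfies $\overline Y_U\leq H_U$ for every $\omega$.

By convexity, the conditional mean of $e^{sY_U/\tau}$ is at most $\exp((e^s-1)\overline Y_U/\tau)$, and $e^s-1\leq s(1+s)$. Therefore
\[
\E\,e^{s\Delta/\tau}\leq1,\qquad\text{where }\Delta=\sum_{U\in\UU}\big(Y_U-(1+s)H_U\big).
\]
The inequalities of Jensen and Markov give $\P(\E(\Delta|\omega)>\tau u/s)\leq e^{-u}$.

Suppose that $M_t(x)\leq\tau$, so that $Y_U=A'_U$. The points $x_0,\dots,x_{n-1}$ meet at most $3^dN$ of the sets $V^*$. Thus
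\[
\E(\Delta|\omega)\geq\frac sN\Big((1-3^ds)\sum_UA_U-(1+s)H_t(x)\Big).
\]
Since $3^ds\leq\frac12$, the result follows.
\end{proof}

\begin{coro}\label{as}
For each $N$, fix a family of at most $C^N$ weights of length at most $N$. Almost surely, for all large $N$, there is a set $\mathcal E_N$ with $m(\mathcal E_N)\leq e^{-N^2/2}$ such that
\begin{equation}\label{E}
S(w\free)\leq(1+4\cdot3^ds)H_t+6N^3s^{-2}(M_t+e^{-N})
\end{equation}
at every $x\notin\mathcal E_N$ with $M_t(x)\leq e^{N^2}-1$. This holds for all $w$ in the family, all $t$, all $2\leq k\leq N$ and all $s=e^{-i}$ with $2d\leq i\leq N$.
\end{coro}

\begin{proof}
Apply Proposition \ref{expo} with $u=N^2$ and $\tau=e^j$, $|j|\leq N^2$. By Fubini's theorem, the set of $x$ at which one of these events occurs has mean measure at most $C^Ne^{-N^2}$. Use Markov's inequality and the Borel--Cantelli lemma. Then take the smallest $\tau\geq M_t(x)+e^{-N}$.
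\end{proof}

\subsection{Discontinuities}
The next lemma is a version of the generic bound on complexity used in \cite{Bu,Cow}. Put $\nu=\lfloor d/\gamma\rfloor+1$.

\begin{lem}\label{bdry}
Almost surely, for every $L$ there is $\eta_L>0$ such that every $\eta_L$-path of length $1\leq n\leq L$ satisfies:
\begin{enumerate}
\item[(a)] $\dist(x_j,\partial)\leq\eta_L$ for at most $\nu$ indices $j$;
\item[(b)] if $|x_n-x_0|\leq\eta_L$, then $\dist(x_j,\partial)>\eta_L$ for all $j$.
\end{enumerate}
\end{lem}

\begin{proof}
By compactness, it is enough to prove that no closed $0$-path meets $\partial$, and that no $0$-path meets $\partial$ more than $\nu$ times.

Suppose first that $x_0,\dots,x_{n-1}$ are distinct. For large $k$, they lie in cubes $U_j\in\DD_k$ with disjoint $U_j^*$. There are countably many choices of the word, of $k$ and of the cubes, so we fix one. Condition on the coefficients other than the $\omega_{U_j}$, and let $T_i^\circ$ be the branches obtained by setting the $\omega_{U_j}$ to zero. The recursion
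\[
y_{j+1}=T^\circ_{i_j}y_j+a_k\omega_{U_j}
\]
defines a Markov chain with transition densities at most $a_k^{-d}$, and $|y_j-x_j|\leq\Lambda^n|y_0-x_0|$.

Let $y_0$ range over a $\delta$-net of $\Sigma$. The probability that some such path meets $\partial$ at $\nu$ positive times is then $O(\delta^{-d}\delta^{\gamma\nu})$. Next let $y_0$ range over a $\delta$-net of $\partial$. The probability that some such path has $x_n=x_0\in\partial$ is $O(\delta^{\gamma-d}\delta^d)$. Letting $\delta\to0$ shows that both probabilities vanish.

A shortest closed $0$-path starting in $\partial$ has distinct points, so there is none. Hence no closed $0$-path meets $\partial$. We can therefore erase the loops of any $0$-path without changing its number of visits to $\partial$, and this number is at most $\nu$.
\end{proof}

We shall apply Corollary \ref{as} to countably many sequences of families, indexed by rational parameters $c\in(0,1]$, $B$ and $\lambda$. \emph{Fix $\omega$ for which all these conclusions and Lemma \ref{bdry} hold.} The rest of the proof is deterministic.

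\subsection{Weighted sums and recurrence}
Fix $c$ and $B$. For $\eta>0$, consider the weight
\[
W_\eta=e^{-(d+2)D}\prod_{j<n}\Big(1-\frac{\dist(x_j,Z_{i_j})}\eta\Big)^+,
\]
where $D$ is the deficit of $J_0,\dots,J_{n-1}$. It is submultiplicative under concatenation, and
\begin{equation}\label{W}
W_\eta/\Jac\leq e^{B-cn},\qquad W_\eta/\Jac\leq e^{(d+2)B}\Jac^{d+1}.
\end{equation}
Fix a word, an endpoint and $\delta\leq1$. By (I), at most $C(\Lambda^n/\delta)^d$ paths have $\Jac\geq\delta$. Summing over dyadic ranges of $\Jac$ gives
\begin{equation}\label{small}
\sum_{0<\Jac\leq\delta}W_\eta/\Jac\leq C\Lambda^{dn}\delta .
\end{equation}
Let $\Theta_n(\eta)=\sup_xSW_\eta(x)$, for paths of length $n$. This is at most $C^n$, submultiplicative in $n$, and nondecreasing in $\eta$. Put
\[
\kappa=\max\Big(0,\ \inf_{n\geq1,\,\eta>0}\tfrac1n\log\Theta_n(\eta)\Big).
\]
For every $\vartheta>0$ there is $C_\vartheta\geq1$ such that
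\begin{equation}\label{apriori}
\Theta_n(\eta)\leq C_\vartheta e^{(\kappa+\vartheta)n}\quad\text{for all $n$ and all small enough $\eta$.}
\end{equation}

We now work with paths of length at most $N$, where $N\to\infty$, and write $W=W_{1/N}$. Thus $\Theta_n(1/N)\leq e^{\kappa n+o(N)}$. For a fixed small $\lambda>0$, put
\begin{equation}\label{scales}
\ell=\lceil\lambda N\rceil,\qquad k=K_0\ell,\qquad\rho=2^{-k},\qquad R=\sqrt\rho .
\end{equation}
The integer $K_0$ is chosen so that $R\leq(e\Lambda)^{-(d+3)\ell}$, and we take $\lambda<1/(2K_0)$. Free times refer to this $k$. The terms $o(N)$ may depend on $\omega,c,B,\lambda$, but they are uniform in all times, points and cubes.

\begin{lem}\label{forced}
Fix $L$, and let $N$ be large. Each point starts at most $b^{\nu\lceil n/L\rceil}$ $\frac1N$-paths of length $n$, hence at most $e^{o(N)}$ of them if $n\leq N$. Moreover, for $1\leq n\leq\ell$ and $y\in\Sigma$,
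\begin{equation}\label{F}
\sup S(W\Id_{\{|x_0-y|\leq R\}})\leq C\,b^{\nu\lceil n/L\rceil}e^{-cn},
\end{equation}
with $C$ independent of $L$.
\end{lem}

\begin{proof}
In either case, the words of the $\frac1N$-paths in question form a tree. Paths that share their first $j$ letters are within $1/N$ of each other at time $j$. If the tree branches there, all these paths are within $2/N$ of two different cells, hence of $\partial$. By Lemma \ref{bdry}(a), each word passes at most $\nu\lceil n/L\rceil$ branching nodes. This bounds the number of words.

Take $\delta=(e\Lambda^d)^{-\ell}$, so that $2R\leq\delta\Lambda^{-n}$. For a given word and endpoint, (I) shows that at most one path with $\Jac\geq\delta$ starts within $R$ of $y$. It contributes at most $e^{B-cn}$ by \eqref{W}. The others contribute at most $Ce^{-\ell}\leq Ce^{-cn}$ by \eqref{small}.
\end{proof}

\begin{lem}\label{rec}
Let $n\leq N$ and let $I\subset[0,n-\ell)$ be an interval. For paths of length $n$,
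\[
\sup S(W\Id_{\{\text{\rm no }t\in I\text{ \rm is free}\}})\leq e^{\kappa n-c|I|/2+o(N)}.
\]
\end{lem}

\begin{proof}
Consider a $\frac1N$-path with no free time in $I$. Each $t\in I$ has a partner $j\neq t$ with $|x_t-x_j|\leq2\rho$. Call a time $u<n-\ell$ \emph{predicted} if $|x_u-x_v|\leq4\rho$ for some $v>u$. If $t\in I$ is not predicted, its partner is earlier and is predicted. Two such times cannot share a partner, since the earlier of the two would be predicted. So there are at least $|I|/2$ predicted times.

Fix $L$. We claim that, for large $N$, each predicted $u$ admits a time $u'$ with
\[
u+L\leq u'\leq n,\qquad|x_u-x_{u'}|\leq R .
\]
This is clear if $p=v-u\geq L$. If $p<L$, Lemma \ref{bdry}(b) keeps $x_u,\dots,x_v$ at distance more than $\eta_L$ from $\partial$. By induction on $i\leq2L$, we get $|x_{u+i}-x_{u+i+p}|\leq4\rho\Lambda^i$. Indeed, at each step both points are within $O_L(\rho)$ of one of $x_u,\dots,x_v$, so they use the same branch. Now take for $u'-u$ a multiple of $p$ in $[L,2L)$. This proves the claim.

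Attach to $u$ the interval $[u,\min(u',u+\ell))$. Select the interval of the first predicted time, then that of the first predicted time not yet covered, and so on. The selected intervals are disjoint, their lengths lie in $[L,\ell]$, and their total length is at least $|I|/2$. The \emph{pattern} of the path is the list of these intervals, together with the value of $u'$ for those of length $\ell$. There are at most $(3L)^{2N/L}(N+1)^{1/\lambda}$ patterns.

Fix a pattern and sum over the paths backwards from $x_n$, using submultiplicativity. When we reach the right end of a selected interval, $x_{u'}$ has already been chosen. So $x_u$ lies in a known ball of radius $R$, and \eqref{F} applies. On each of the at most $N/L+1$ remaining intervals we use \eqref{apriori}. The pattern contributes at most
\[
(CC_\vartheta)^{N/L+1}\,b^{2\nu N/L}\,e^{(\kappa+\vartheta)n-c|I|/2}.
\]
Sum over the patterns. Take $\vartheta$ small, then $L$ large, then $N$ large.
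\end{proof}

\subsection{Bounds on densities}
An \emph{input} is one of the functions
\[
\theta=1,\qquad\theta=\varphi_Q(x_0),\qquad\theta=\varphi_Q(x_0)\varphi_V(x_j),
\]
where $Q$ and $V$ are cubes of generation between $2$ and $N$. In the first two cases we put $j=0$. Define
\[
|\theta|=\sum_{\text{words of length }j}\int\theta\,\Id_{\{\frac1N\text{-path}\}}\,dx_0 .
\]
For paths of length $n>j$, let $\sigma_n(\theta)=\sup S(W\theta)$. There are at most $C^N$ weights $W\theta$, and we apply Corollary \ref{as} to them.

\begin{prop}\label{dens}
We have $\kappa=0$. Moreover, let $C_1=d(r+1)K_0$ and $\lambda<\min(10^{-4},1/(2K_0))$. For large $N$, every input and $j+N/4\leq n\leq N$,
\[
\sigma_n(\theta)\leq e^{C_1\lambda N}|\theta|+e^{-c\sqrt\lambda N/11}.
\]
\end{prop}

\begin{proof}
We first prove that, for every nonempty interval $I\subset(j,n-\ell)$,
\begin{equation}\label{step}
\sigma_n(\theta)\leq e^{o(N)}\Big(\max_{t\in I}e^{\kappa(n-t)}\big(a_k^{-d}|\theta|+e^{-c\ell}\sigma_t(\theta)\big)+e^{\kappa n-c|I|/2}\Big).
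\end{equation}
Let $t\in I$ and $w=W\theta$. By Lemma \ref{forced}, the paths up to the kick have total mass at most $e^{o(N)}|\theta|$. The kick has density at most $a_k^{-d}$. Hence, almost everywhere,
\[
H_t\leq e^{o(N)}|\theta|\,a_k^{-d}\,\Theta_{n-t-1}(1/N).
\]
Cutting the paths at the times $t$ and $t+\ell$ and using \eqref{F} gives
\begin{equation}\label{M}
M_t\leq\sigma_t(\theta)\,e^{-c\ell+\kappa(n-t)+o(N)}.
\end{equation}
Sum \eqref{E} over $t\in I$, with $s=e^{-2d}$, and add the bound of Lemma \ref{rec}. This bounds $Sw$ by the right side of \eqref{step}, outside a set of measure at most $e^{-N^2/2}$.

To remove the exceptional set, we check that
\begin{equation}\label{reg}
Sw(x')\geq Sw(x)-e^{-N}\quad\text{if }|x-x'|\leq C^{-N},
\end{equation}
for a large constant $C$. By \eqref{small}, we can choose $\delta=e^{-O(N)}$ so that the paths with $\Jac\leq\delta$ contribute at most $e^{-N}/2$ to $Sw(x)$. There are $e^{O(N)}$ other paths. By (I), they continue to distinct paths ending at $x'$, whose starting points have moved by at most $e^{O(N)}|x-x'|$. For a fixed word, $\Jac$ and $w$ are $e^{O(N)}$-Lipschitz in $x_0$, because $e^{-D}$ is a minimum of products of the $J_j$ and constants. This proves \eqref{reg}. Every ball of radius $C^{-N}$ contains points outside the exceptional set, so \eqref{step} follows.

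Suppose that $\kappa>0$. Take $\theta=1$, $n=N$ and $I=[N-2\ell,N-\ell)$ in \eqref{step}. We get
\[
\Theta_N(1/N)\leq e^{o(N)}\big(e^{(2\kappa+C_1)\lambda N}+e^{(\kappa-c\lambda/2)N}\big).
\]
For small $\lambda$ and large $N$, this is less than $e^{\kappa N}$, which contradicts the definition of $\kappa$. So $\kappa=0$.

Now use \eqref{step} with the interval $I$ of length $\lceil\sqrt\lambda N\rceil$ that ends at $n-\ell$, and iterate $p=\lfloor1/(9\sqrt\lambda)\rfloor$ times. This goes back fewer than $N/4$ steps. At the end, use $\sigma_t(\theta)\leq e^{o(N)}$. We obtain
\[
\sigma_n(\theta)\leq e^{o(N)}\big(a_k^{-d}|\theta|+e^{-c\sqrt\lambda N/2}+e^{-cp\ell}\big).
\]
Since $a_k^{-d}=2^{C_1\ell}$ and $p\ell\geq\sqrt\lambda N/10$, the proof is complete.
\end{proof}

\subsection{Gain of regularity}
Let $\Pi_q$ denote averaging over the cubes of $\DD_q$. Recall that $\|u-\Pi_qu\|_1$ is at most $C2^{-q}$ times the total variation of $u$. In the next statement, it matters that $\lambda$ does not depend on $B$.

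\begin{prop}\label{smooth}
There is an integer $K_1$ with the following property. Given $c$, let $\lambda$ be a small enough positive rational, and put
\[
\eps=\lambda^{3/2},\qquad\beta=c\gamma\lambda/5,\qquad q(N)=K_1\lceil\lambda N\rceil .
\]
Given $B$, let $G_N=\{x:D_{c,B}(x,N)\leq\eps N\}$. For all large $N$ and every cube $Q$ of generation between $2$ and $3K_1\lambda N$, there is a $\DD_{q(N)}$-measurable $F_Q\geq0$ such that
\[
\int F_Q\,dm\leq m(Q),\qquad\big\|(\LL^N\Id_{Q\cap G_N}-F_Q)^+\big\|_1\leq e^{-\beta N}m(Q).
\]
\end{prop}

\begin{proof}
We use the scales \eqref{scales} and the time $t=N-2\ell$. The integer $K_1$ is chosen in Step 3, independently of $\lambda$. We write $\lesssim$ for an inequality that holds for large $N$ up to a factor $e^{C\eps N}$, with $C$ independent of $\lambda$ and $B$.

Along the orbit of a point of $G_N$, and along its initial segments, $W\geq e^{-(d+2)\eps N}$. So the measures of subsets of $Q\cap G_N$ can be bounded through \eqref{area} by sums with weight $W\theta$. Apply Proposition \ref{dens} with $\lambda^{3/2}$ in place of $\lambda$. Since $\lambda^{3/4}\gg\lambda$ and $m(Q)\geq2^{-3dK_1\lambda N}$, it gives, for small $\lambda$,
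\begin{equation}\label{rel}
\sigma_n(\theta)\lesssim|\theta|+e^{-\ell}m(Q)\qquad(j+N/4\leq n\leq N).
\end{equation}
In particular, $\sigma_n(\varphi_Q)\lesssim m(Q)$ for $n\geq N/4$.

\smallskip\emph{Step 1: the time $t$ is free for most orbits.} We discard three subsets of $Q\cap G_N$.

First discard the orbits with $\dist(x_j,\partial)\leq R$ for some $N/2\leq j<N$. By \eqref{rel} and Assumption \ref{pw}, their measure is $\lesssim R^\gamma m(Q)$.

Next discard the orbits for which $t$ fails to be free because of a time $j\leq N/2$. Then $x_j\in V$ and $x_t\in V^*$ for some $V\in\DD_k$. Use the inputs $\theta_V=\varphi_Q(x_0)\varphi_V(x_j)$, which satisfy $\sum_V|\theta_V|\lesssim m(Q)$ by Lemma \ref{forced}. For each $j$, the measure of these orbits is
\[
\lesssim\sum_Vm(V^*)\,\sigma_t(\theta_V)\lesssim(\rho^d+e^{-\ell})m(Q).
\]

Finally discard the remaining orbits for which $t$ is not free. They satisfy $|x_u-x_{u+p}|\leq2\rho$ for some $N/2<u\leq t$ and $p\geq1$. If $p<\ell$, then $|x_{u+i}-x_{u+i+p}|\leq2\rho\Lambda^i$ as long as $i+p\leq2\ell$, since the orbit stays at distance more than $R$ from $\partial$. We then replace $p$ by one of its multiples in $[\ell,2\ell)$. In all cases, $|x_u-x_{u'}|\leq R$ for some $u'\in[u+\ell,N]$. Sum backwards from time $N$, using $\kappa=0$ on $[u+\ell,N)$, then \eqref{F} on $[u,u+\ell)$, then $\sigma_u(\varphi_Q)\lesssim m(Q)$. The measure of these orbits is $\lesssim e^{-c\ell}m(Q)$.

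The total measure discarded is $\lesssim e^{-c\gamma\ell}m(Q)$.

\smallskip\emph{Step 2: comparison with kicked orbits.} Let $w_Q$ be the indicator of the following conditions on a record of length $N$:
\[
x_0\in Q,\quad x_j\in Z_{i_j}\ (j<N),\quad D\leq\eps N,\quad\dist(x_j,\partial)>R\ (N/2\leq j<N).
\]
We apply Corollary \ref{as} to these weights. Since $w_Q\leq e^{(d+2)\eps N}W\varphi_Q$, we have $Sw_Q\leq e^{O(N)}$, so $\mathcal E_N$ contributes negligibly to its integral. Also $M_t\lesssim e^{-c\ell}m(Q)$, as in \eqref{M}, and $\int H_t\,dm\leq m(Q)$. Take $s=e^{-\lfloor c\ell/4\rfloor}$ in \eqref{E}. Together with Step 1, this gives
\begin{equation}\label{cmp}
\big\|(\LL^N\Id_{Q\cap G_N}-H_t)^+\big\|_1\lesssim e^{-c\gamma\ell/4}m(Q).
\end{equation}

\emph{Step 3: regularity of the kicked density.} Start from $m|_Q$, and let $u$ be the density of the point $x_{t+1}$ of the kicked orbit. It is a mixture of uniform densities on cubes of side $a_k$, with total mass $m(Q)$. So its total variation is at most $Ca_k^{-1}m(Q)$.

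Put $p=N-t-1<2\ell$. Let $Y$ be the set of points whose orbit of length $p$ has $\Jac\geq e^{-\ell}$ and is at distance more than $R$ from $\partial$ at the times $0,\dots,p-1$. The conditions in $w_Q$ force $x_{t+1}\in Y$, because $B+\eps N\leq\ell$. Hence $H_t\leq\LL^p(\Id_Yu)$ almost everywhere.

Choose $K_2$ so large that $\|u-\Pi_{K_2\ell}u\|_1\leq e^{-\ell}m(Q)$, and that on each cube $V\in\DD_{K_2\ell}$ meeting $Y$ the map $T^p$ is the composition along one word, with (I) valid on $V$ for $\delta=e^{-\ell}$. For such a cube, $\LL^p\Id_V$ is the indicator of $T^pV$ times the inverse Jacobian. That inverse Jacobian, its gradient and the perimeter of $T^pV$ are at most $C^\ell$, where $C$ depends only on the $C^2$ bounds of the branches. So we can choose $K_1$ such that
\[
\|\LL^p\Id_V-\Pi_{K_1\ell}\LL^p\Id_V\|_1\leq e^{-\ell}m(V).
\]
Let $u_1$ be the restriction of $\Pi_{K_2\ell}u$ to these cubes, and put $F_Q=\Pi_{K_1\ell}\LL^pu_1$. Then $\int F_Q\,dm\leq m(Q)$ and $\|(H_t-F_Q)^+\|_1\leq2e^{-\ell}m(Q)$. With \eqref{cmp}, this proves the proposition for small $\lambda$.
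\end{proof}

\subsection{Proof of Theorem \ref{main}}
Fix a rational $c\in(0,1]$, and take $\lambda,\eps,\beta$ from Proposition \ref{smooth}. Given $B$, let
\[
\Gamma_n=\{x:\ D_{c,B}(T^{n-p}x,p)\leq\eps p/2\ \text{ for all }1\leq p\leq n\}.
\]
These times play the role of the hyperbolic times of \cite{ABV}, but involve only the determinant.

Fix $x$ and $M$. Take the largest $n\leq M$ with $x\notin\Gamma_n$, and an interval $[n-p,n)$ that violates the definition. Repeat with $n-p$ in place of $M$. The intervals obtained are disjoint, so superadditivity gives
\[
\#\{n\leq M:x\notin\Gamma_n\}\leq2D_{c,B}(x,M)/\eps .
\]
By Fatou's lemma, for every Borel set $A$,
\begin{equation}\label{freq}
\limsup_{M\to\infty}\frac1M\sum_{n=1}^Mm(A\setminus\Gamma_n)\leq\int_A\min\big(1,2\overline D_{c,B}/\eps\big)\,dm .
\end{equation}

\begin{lem}\label{chain}
Given $B$, let $N_*$ be large and put $q_*=q(2N_*)$. Let $0\leq\psi\in L^1$. For every $n\geq2N_*$, there are $n'\in(n-2N_*,n]$ and a $\DD_{q_*}$-measurable $F\geq0$ with $\int F\,dm\leq\|\psi\|_1$ and
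\[
\big\|(\LL^{n'}(\Id_{\Gamma_n}\psi)-F)^+\big\|_1\leq\frac{e^{-\beta N_*}}{1-e^{-\beta}}\|\psi\|_1+o(1)\qquad(n\to\infty).
\]
\end{lem}

\begin{proof}
Put $n_0=n$, $n_{j+1}=\lfloor n_j/2\rfloor$ and $N_j=n_j-n_{j+1}$. Stop at the first $i$ with $n_i<2N_*$, and let $n'=n-n_i$. The integers $N_0,\dots,N_{i-1}$ are distinct and at least $N_*$. They satisfy $N_j\leq2N_{j+1}+1$ and $N_{i-1}\leq2N_*$. If $x\in\Gamma_n$, then $T^{n-n_j}x\in G_{N_j}$ for all $j<i$.

Replace $\psi$ by $\Pi_{q(N_0)}\psi$, at a cost $o(1)$ in $L^1$. Then apply Proposition \ref{smooth}, cube by cube, to the successive blocks of lengths $N_0,\dots,N_{i-1}$. The output of one block is an admissible input for the next, since $q(N_j)\leq3K_1\lambda N_{j+1}$. The mass never increases and $\LL$ is a positive contraction, so the errors add up to at most $\sum_je^{-\beta N_j}\|\psi\|_1$.
\end{proof}

\begin{lem}\label{finite}
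Given $B$, there is a finite bound on the number of disjoint Borel subsets $A$ of $\{\overline D_{c,B}<\eps/20\}$ with $TA\subset A$ and $m(A)>0$.
\end{lem}

\begin{proof}
Fix $N_*$ so that the coefficient in Lemma \ref{chain} is at most $1/10$. For such a set $A$, \eqref{freq} gives infinitely many $n$ with $m(A\cap\Gamma_n)\geq\frac45m(A)$. The function $\LL^{n'}\Id_{A\cap\Gamma_n}$ vanishes outside $A$. Its integral is $m(A\cap\Gamma_n)$, since $J\neq0$ on $A$. For large $n$, Lemma \ref{chain} with $\psi=\Id_A$ gives
\[
\int_AF\,dm\geq\tfrac35m(A)\geq\tfrac35\int F\,dm .
\]
So $A$ fills at least $3/5$ of some cube of $\DD_{q_*}$. Two disjoint sets cannot do this in the same cube.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
There are at most countably many ergodic acips. Let $A$ be the set of points that lie in none of their basins and satisfy $\lim_B\overline D_{c,B}=0$. Then $TA\subset A$, because $\overline D_{c,B}\circ T\leq\overline D_{c,B}$, and $J\neq0$ on $A$. Since deficits decrease when $c$ decreases, it is enough to show that $m(A)=0$ for each rational $c\in(0,1]$. Suppose that $m(A)>0$.

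We claim that the functions $f_M=\frac1M\sum_{n=1}^M\LL^n\Id_A$ are uniformly integrable. Let $\delta>0$. Since $\eps$ does not depend on $B$, we can choose $B$ so that the right side of \eqref{freq} is at most $\delta$. Then choose $N_*$ so that the coefficient in Lemma \ref{chain} is at most $\delta$. With $\psi=\Id_A$, the function $F$ of that lemma is at most $2^{dq_*}$. Applying $\LL^{n-n'}$ and averaging over $n$, we get
\[
\limsup_{M\to\infty}\Big\|\Big(f_M-2^{dq_*}\sum_{j<2N_*}\LL^j1\Big)^+\Big\|_1\leq2\delta .
\]
The function subtracted is integrable and independent of $M$. This proves the claim.

By the Dunford--Pettis theorem, a subsequence of $(f_M)$ converges weakly in $L^1$ to some $f\geq0$. We have $\LL f=f$, $\int f\,dm=m(A)$, and $f=0$ outside $A$. So $\mu=fm/m(A)$ is an acip carried by $A$.

For some $B$, the forward invariant set $A\cap\{\overline D_{c,B}<\eps/20\}$ has positive $\mu$-measure. By Lemma \ref{finite}, it cannot be split into arbitrarily many invariant sets of positive $\mu$-measure. It therefore contains an atom of the invariant $\sigma$-algebra of $\mu$. The normalized restriction of $\mu$ to this atom is an ergodic acip carried by $A$. By Birkhoff's theorem its basin meets $A$, which is a contradiction.
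\end{proof}

\subsection{Physical measures}
\begin{lem}\label{generic}
Let $\mu$ be ergodic with $\chi(\mu)>0$. Every point of its basin that satisfies \eqref{obs} is volume expanding.
\end{lem}

\begin{proof}
Let $0<c<\chi(\mu)$, $v=c-\log J$ and $v_L=\frac1L\sum_{j<L}v\circ T^j$. Write the sum of $v$ over an interval $I$ of the orbit as the sum of $v_L$ over the windows of length $L$ contained in $I$, plus a remainder. The remainder consists of at most $2L$ values of $v$, with coefficients in $[0,1]$. Hence, for $B=2L^2$,
\begin{equation}\label{Dbound}
D_{c,B}(x,n)\leq\sum_{j<n}\big(v_L^++(v-L)^+\big)(T^jx).
\end{equation}

By Lemma \ref{bdry}(a) and recurrence, every invariant probability gives zero mass to $\partial$. The negative parts of $v_L$ and $v-L$ are therefore bounded and $\mu$-almost everywhere continuous. So their averages along the orbit of $x$ converge to their integrals. By \eqref{obs}, the same is true of $v_L$ and $v-L$ themselves, and hence of their positive parts. Thus
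\[
\overline D_{c,2L^2}(x)\leq\int\big(v_L^++(v-L)^+\big)\,d\mu .
\]
This tends to $0$ as $L\to\infty$, because $v$ is integrable and $v_L\to c-\chi(\mu)<0$ in $L^1(\mu)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{KY}]
Suppose that $\chi(\mu)>0$. By Lemma \ref{generic} and Theorem \ref{main}, the basin of $\mu$ meets the basin of an acip, so $\mu$ is that acip.

Conversely, let $\mu=fm$. The set $T\{J=0\}$ is Lebesgue null, so $\mu\{J=0\}=0$ and $\LL f=f$. Hence $\prod_{j<n}J(T^jx)\geq f(x)/f(T^nx)$ for $\mu$-almost every $x$. Recurrence and Birkhoff's theorem give $\chi(\mu)\geq0$.

If $\inf J>0$, then $\log J$ is bounded and continuous outside the $\mu$-null set $\partial$. So \eqref{obs} holds on the whole basin.
\end{proof}

\subsection{Proof of Corollary \ref{unif}}
Choose a rational $c\in(0,1]$ with $\inf J\geq e^c$. All orbits have zero deficit, so $G_N=\Gamma_n=\Sigma$. Theorem \ref{main} shows that the basins cover almost all of $\Sigma$, and Lemma \ref{finite} shows that there are finitely many of them.

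Let $f$ be an invariant density. Apply Lemma \ref{chain} to $\psi=f$. Since $\int F\,dm\leq1$, we have $\|f-F\|_1\leq2\|(f-F)^+\|_1$. Letting $n\to\infty$ gives $\|f-\Pi_{q_*}f\|_1\leq Ce^{-\beta N_*}$. Thus, for some $\alpha_0\in(0,1)$,
\begin{equation}\label{besov}
\|f-\Pi_qf\|_1\leq C2^{-\alpha_0q}\quad\text{for all }q .
\end{equation}
Translating $\Pi_qf$ by $v$ changes it by at most $C2^q|v|$ in $L^1$. Taking $2^q$ of order $|v|^{-1/2}$ proves the first item.

For the other items, put $\Delta_0=\Pi_0$ and $\Delta_q=\Pi_q-\Pi_{q-1}$. Let $\mathcal B$ be the Banach space with norm $\sum_q2^{aq}\|\Delta_q\phi\|_1$, where $0<a<\alpha_0$ is small. Let $N=N(q)$ be the larger of $\lceil q/(2K_1\lambda)\rceil$ and a large constant. Then Proposition \ref{smooth} applies to $\DD_q$-measurable functions, and $q(N)\leq q/2+C$. For such a function $\phi$ with $\|\phi\|_1=1$, we have
\[
\|\Delta_p\LL^N\phi\|_1\leq4e^{-\beta N}\quad(p>q(N)),\qquad\|\Delta_p\LL^N\phi\|_1\leq C^N2^{-\gamma p}\quad(p\geq0).
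\]
The first bound holds because $\|\LL^N\Id_Q-F_Q\|_1\leq2e^{-\beta N}m(Q)$. For the second, cut $\Sigma$ according to the first $N$ letters and into cubes of side $e^{-O(N)}$, on which $\phi$ is constant and (I) applies to all partial compositions. There are $e^{O(N)}$ pieces. Each contributes a function with sup norm and Lipschitz constant $e^{O(N)}$ on its image. By Assumption \ref{pw}, the $\delta$-neighbourhood of the boundary of that image has measure $e^{O(N)}\delta^\gamma$.

A suitable geometric mean of the two bounds is $C2^{-a'p}$, with $a'>0$ independent of $q$. For $a<a'$, it follows that
\[
\|\LL^{N(q)}\phi\|_{\mathcal B}\leq C2^{aq/2}.
\]
Since $N(q)=O(q+1)$, the two series
\[
\mathcal K(z)=\sum_qz^{N(q)}\LL^{N(q)}\Delta_q,\qquad\mathcal R(z)=\sum_q\sum_{j<N(q)}z^j\LL^j\Delta_q
\]
converge in operator norm on a disc $|z|<1+\delta$, the first on $\mathcal B$ and the second from $\mathcal B$ to $L^1$. Each $\Delta_q$ has finite rank, so $\mathcal K(z)$ is compact. Moreover $\mathcal K(0)=0$ and $(1-z\LL)\mathcal R(z)=1-\mathcal K(z)$. By the analytic Fredholm theorem,
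\[
\sum_nz^n\LL^n=\mathcal R(z)(1-\mathcal K(z))^{-1}:\mathcal B\to L^1
\]
extends meromorphically to this disc. Its norm is $O((1-|z|)^{-1})$ for $|z|<1$, so its poles on the unit circle are simple. Therefore, as operators from $\mathcal B$ to $L^1$,
\begin{equation}\label{spec}
\LL^n=\sum_\zeta\zeta^nP_\zeta+O(e^{-\alpha n})
\end{equation}
for some $\alpha>0$, where the sum is finite and $|\zeta|=1$.

Let $\mu=fm$ be ergodic and let $\psi$ be Lipschitz with $\int\psi\,d\mu=0$. By \eqref{besov}, $\|\psi f\|_{\mathcal B}\leq C\|\psi\|_\Lip$. If $\mu$ is mixing, then $\LL^n(\psi f)\to0$ weakly, so every $P_\zeta(\psi f)$ vanishes. This proves the third item. In general, ergodicity gives $P_1(\psi f)=0$. Since $\sum_{j<n}(n-j)\zeta^j=O(n)$ for $\zeta\neq1$, \eqref{spec} yields
\[
\mathrm{Var}_\mu\Big(\sum_{j<n}\psi\circ T^j\Big)\leq Cn\|\psi\|^2_\Lip .
\]
So $\widehat f_n(x)$ has standard deviation at most $Cn^{-1/2}h^{-d-1}$. By the first item, its bias has $L^1$ norm at most $Ch^\alpha$. This proves the second item.\qed

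\section{Examples}

\subsection{Piecewise affine maps and folds}
Let $T(x)=Ax\bmod\Z^d$ on $[0,1)^d$, where $A$ is a real matrix. After cutting the cube into small cubes, this map satisfies Assumption \ref{pw}. In \cite{M}, $A$ is required to be expanding. Corollary \ref{unif} applies to almost every small perturbation as soon as $|\det A|>1$, even if all eigenvalues but one are small.

The same holds for any piecewise $C^2$ map with $\inf J>1$. The function $g_\omega$ is common to all branches, so a continuous map with folds remains continuous.

The exceptional set of perturbations cannot be removed. The fat baker's map whose contraction ratio is the inverse of the golden mean expands area and has a singular physical measure \cite{AY}. There are even piecewise $C^r$ expanding maps of the plane with no acip \cite{T1}.

\subsection{Maps that contract volume somewhere}
Let $T(u,v)=(Eu,\Phi(u,v))$, with $u$ on the circle and $v$ on the torus of dimension $d-1$. Here $\Phi$ lies in a fixed $C^2$-bounded set and $E$ is a large integer. Assume that $|\det\partial_v\Phi|\geq E^{-2}$ everywhere, and that $|\det\partial_v\Phi|\geq1/2$ unless $u$ lies in an interval of small length $\delta$. Such a map can have fixed points at which $J=1/E$.

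For $T$ and all $C^2$-close maps, nearly horizontal curves are expanded with bounded distortion. By the usual subdivision of such a curve, the visits to the bad strip are stochastically dominated by independent trials of probability $O(\delta+1/E)$. So $(\log J(T^jx))_j$ dominates a bounded i.i.d.\ sequence with positive mean, and the estimate \eqref{Dbound}, applied to that sequence, shows that almost every point is volume expanding. By Theorem \ref{main}, for almost every small perturbation, almost every orbit is described by an invariant density.

\subsection{Maps with critical points}
Assumption \ref{pw} covers unimodal maps, and also their analogues in higher dimension, such as finitely many coupled quadratic maps, at any coupling strength. For S-unimodal maps with a non-flat critical point, a positive exponent almost everywhere gives an acip without any perturbation \cite{Ke}.

In higher dimension, Corollary \ref{KY} is a counterpart for typical maps in which some exponents may be zero or negative. It does not decide the sign of $\chi$ for a given system. It shows that, when an ergodic measure is observed together with a nonzero value of $\chi$, this sign decides whether there is a density to estimate.

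\end{document}
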